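\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage{a4wide}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\I}{\mathbb I}
\newcommand{\K}{\mathbb K}
\newcommand{\OO}{\mathbb O}
\newcommand{\PP}{\mathbb P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\proof}{\par{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\ $\square$\par\medskip}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gr}{graph}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
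\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Port-Hamiltonian Realizations of Time-Varying Descriptor Systems
with Analytic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear time-varying descriptor systems with nonnegative supply, the
time-varying counterpart of positive real systems, are studied. For constant
coefficients, Chu and Mehrmann showed that a completely controllable,
completely observable, positive real system is port-Hamiltonian exactly when
its feedthrough has a positive semidefinite symmetric part. We prove the same
criterion for completely controllable and completely observable systems with
real analytic coefficients and nonnegative supply, and we construct a
port-Hamiltonian realization when the criterion fails. The leading coefficient
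and the feedthrough may change rank. The Hamiltonian can be chosen locally
absolutely continuous on the whole time interval, and near any given time there
is an analytic representation. The main step is a Kalman--Yakubovich--Popov
lemma for controllable analytic systems with an arbitrarily degenerate analytic
supply rate. Examples show that $C^\infty$ coefficients do not suffice and that
a global representation with continuous coefficients need not exist.
\end{abstract}

{\bf AMS} 93C05, 34A09, 49N10, 34M35

\section{Introduction}\label{S1}
This paper deals with the question whether a time-varying system that cannot
generate energy can be written in port-Hamiltonian form. We consider
\emph{descriptor systems}
\begin{equation}\label{sys}
E(t)\dot x=A(t)x+B(t)u,\qquad y=C(t)x+D(t)u
\end{equation}
on an open interval $\I$, where $E,A:\I\to\R^{n\times n}$,
$B,C^T:\I\to\R^{n\times m}$ and $D:\I\to\R^{m\times m}$. Except in
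Example~\ref{ex:smooth}, \emph{these coefficients are real analytic}. The rank
of $E$ may vary, and unique solvability for a given input is not assumed. A
\emph{trajectory} on $[t_0,t_1]\subset\I$ is a solution with $x\in H^1$ and
$u\in L^2$. There is no transfer function, and the role of positive realness is
played by the following property.

\begin{definition}
System \eqref{sys} has \emph{nonnegative supply} if
$\int_{t_0}^{t_1}y^Tu\,dt\ge0$ for all $t_0<t_1$ in $\I$ and all trajectories
with $x(t_0)=0$.
\end{definition}

We use the port-Hamiltonian structure of \cite{BMXZ18}, with an absolutely
continuous Hamiltonian as in \cite{CGHMM24}.

\begin{definition}\label{def:ph}
System \eqref{sys} is \emph{port-Hamiltonian (pH)} on an open subinterval of
$\I$ if there are $Q\in L^2_{\rm loc}$, measurable $J,K,G,P$ and $R=R^T$, and a
locally absolutely continuous $X=X^T\ge0$ such that, almost everywhere,
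\begin{gather*}
A=(J-R)Q-EK,\qquad B=G-P,\qquad C=(G+P)^TQ,\\
Q^TE=X,\qquad \dot X=Q^T(EK-JQ)+(EK-JQ)^TQ,\\
\cW:=\mat{2Q^TRQ&2Q^TP\\2P^TQ&D+D^T}\ge0 .
\end{gather*}
It is \emph{analytically pH} if all these matrix functions can be chosen
analytic. The function $\frac12x^TX(t)x$ is the \emph{Hamiltonian}.
\end{definition}

For a pH system we have
\begin{equation}\label{W}
\cW=\mat{-\dot X-A^TQ-Q^TA&C^T-Q^TB\\C-B^TQ&D+D^T}\ge0,\qquad Q^TE=X,
\end{equation}
so that $\frac{d}{dt}(x^TXx)\le2y^Tu$. Hence a pH system has nonnegative
supply. We study the converse.

\medskip
\textbf{Problem 1.} Characterize the systems \eqref{sys} with nonnegative
supply that are pH, and determine the regularity of their pH coefficients.

\medskip
\textbf{Problem 2.} If such a system is not pH, find a pH system with the same
trajectories $(x,u,y)$.

\medskip
For constant coefficients, these questions were treated in \cite{CGH23} and by
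Chu and Mehrmann \cite{CM24}. The latter prove that a completely controllable,
completely observable, positive real system is pH if and only if $D+D^T\ge0$.
When this fails, they obtain a pH realization by adding algebraic equations to
the output.

For variable coefficients there is an obstacle already when $E=I$. Nonnegativity
of the supply is a singular linear-quadratic problem. The classical necessary
conditions give a solution $X$ of the Kalman--Yakubovich--Popov (KYP)
inequality that is only of bounded variation, while differentiable solutions
are constructed under constant rank conditions, see \cite{AM74,CA78,JS71}.
Storage functions can in fact jump \cite{MH25}, and then they are not
Hamiltonians. The relations between the various dissipativity concepts for
$E=I$ are analyzed in \cite{CGHMM24}. Jacobi fields at an isolated zero of a
scalar input weight are studied in \cite{AB20}.

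In Section~\ref{S3} we remove this obstacle for all controllable analytic
systems. The required supply never jumps, and near every time the KYP
inequality has an analytic solution, however the ranks degenerate. To our
knowledge this is new also for standard systems. In Sections~\ref{S4}
and~\ref{S5} we use it to solve Problems~1 and~2 for completely controllable
and completely observable analytic systems. Section~\ref{S2} collects known
tools, and Section~\ref{S6} concludes the paper.

\section{Preliminaries}\label{S2}
For constant coefficients the following notions are those of \cite{CM24}.

\begin{definition}
(i) System \eqref{sys} is \emph{completely controllable} if
$\rank\mat{E&B}=n$ on $\I$ and any two states can be joined by a trajectory on
any interval $[t_0,t_1]\subset\I$, $t_0<t_1$.

(ii) It is \emph{completely observable} if $\rank\mat{E^T&C^T}=n$ on $\I$ and
every trajectory with $u=0$ and $y=0$ has $x=0$.
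\end{definition}

An analytic matrix function on $\I$ has an analytic singular value
decomposition (SVD), with singular values of either sign, and a symmetric one
has an analytic spectral decomposition \cite{BBMN91,Kat76}. A subset of $\I$ is
called \emph{discrete} if it has no accumulation point in $\I$.

We will reduce \eqref{sys} to a standard system with a quadratic supply rate,
\begin{equation}\label{ode}
\dot x=Fx+Hv,\qquad s=\mat{x\\v}^TM\mat{x\\v},\qquad
M=M^T=\mat{M_{11}&M_{12}\\M_{12}^T&M_{22}},
\end{equation}
where $F,H,M$ are real analytic and $v\in L^2$. This system is
\emph{controllable}, on one and then on every subinterval, if and only if no
nonzero solution of $\dot\lambda=-F^T\lambda$ satisfies $H^T\lambda\equiv0$. A
symmetric matrix function $X$ is a \emph{storage matrix} if
$[x^TXx]_{t_0}^{t_1}\le\int_{t_0}^{t_1}s\,dt$ along all trajectories. The
\emph{KYP inequality} is
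\begin{equation}\label{kyp}
\cM(X):=M-\mat{\dot X+F^TX+XF&XH\\H^TX&0}\ge0 .
\end{equation}
The existence of a storage matrix implies that
\begin{equation}\label{cyclo}
\int_{t_0}^{t_1}s\,dt\ge0\quad\mbox{for all trajectories with }
x(t_0)=x(t_1)=0 .
\end{equation}
The next lemma is known, see \cite{CA78,MH25,Wil72}. We recall the argument.

\begin{lemma}\label{lem:storage}
(a) A symmetric $X$ is a storage matrix if and only if it is the sum of a
locally absolutely continuous and a nonincreasing function and \eqref{kyp}
holds almost everywhere.

(b) If \eqref{ode} is controllable and satisfies \eqref{cyclo}, then the
\emph{required supply}
\[
x_1^TX_r(t)x_1=\inf\Big\{\int_{t_0}^ts\,d\tau\ \Big|\
t_0\in\I,\ t_0<t,\ x(t_0)=0,\ x(t)=x_1\Big\}
\]
defines a storage matrix $X_r$. Every storage matrix $X$ on an interval
$\I\cap(-\infty,b)$ satisfies $X\le X_r$ there.
\end{lemma}
\proof (a) Let $\Phi$ be a fundamental matrix of $\dot x=Fx$. Taking $v=0$
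shows that $\Phi^TX\Phi-\int\Phi^TM_{11}\Phi$ is nonincreasing, which gives the
decomposition. Differentiation along trajectories with constant $v$ gives
\eqref{kyp}. The converse follows from the product rule, because the singular
part of the measure $dX$ is negative semidefinite.

(b) The infimum is finite, since $x_1$ can be reached from $0$ and steered back
to $0$. A finite infimum of a quadratic form over the fibers of a linear map is
a quadratic form. The storage inequality follows by concatenating trajectories,
and $X\le X_r$ follows from the storage inequality for $X$. \eproof

We also need formal series. Let $\OO=\C[[t]]$, $\K=\C((t))$,
$\K_p=\C((t^{1/p}))$, and
\[
\PP_\pm=\bigcup_{p\ge1}\C(((\pm t)^{1/p})).
\]
On $\PP_\pm$, complex conjugation acts on the coefficients and fixes
$(\pm t)^{1/p}$. Both conjugations agree on $\K$. We write $*$ for the
conjugate transpose, $|f|^2=f^*f$, and $\ord f$ for the smallest exponent that
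occurs in a series or a matrix of series $f$. Then $\ord(f^*f)=2\ord f$. A
\emph{differential module} over one of these fields is a finite-dimensional
vector space with an additive map $\nabla$ such that
$\nabla(f\xi)=\dot f\xi+f\nabla\xi$. The following results go back to Hukuhara,
Turrittin and Levelt.

\begin{theorem}\label{thm:HT}
{\rm\cite[Chapters 3 and 7]{PS03}, \cite[Section 19]{Was65}}

(a) A system $\dot z=\cF z$ over $\PP_+$ has a formal fundamental matrix
$\hat{\mathsf T}t^{\mathsf C}e^{\mathsf Q}$. Here $\hat{\mathsf T}$ is
nonsingular over some $\K_p$, $\mathsf Q$ is diagonal with entries in
$t^{-1/p}\C[t^{-1/p}]$, and $\mathsf C$ is a constant Jordan matrix that
commutes with $\mathsf Q$.

(b) If $\cF$ is meromorphic at $0$, then on some interval $(0,\varepsilon)$
there is a fundamental matrix $\Psi=\mathsf Tt^{\mathsf C}e^{\mathsf Q}$, where
$\mathsf T$ has the asymptotic expansion $\hat{\mathsf T}$ as $t\downarrow0$.

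(c) Every simple differential module over $\K$ has the form $\cE(q)=\K_pe$ with
$t\nabla e=qe$, where $q\in\C[t^{-1/p}]$ generates $\K_p$ over $\K$. Its
endomorphisms are the complex scalars. Moreover, $\cE(q)\cong\cE(q')$ if and
only if $q'$ differs from a Galois conjugate of $q$ by an element of
$\frac1p\mathbb Z$.
\end{theorem}

\begin{lemma}\label{lem:solve}
Let $\cF\in\PP_+^{d\times d}$ and $f\in\PP_+^d$.

(a) For an indeterminate $\delta$, the equation $\dot z=\cF z+t^\delta f$ has a
solution $z=t^\delta\sum_{j\ge j_0}z_j(\delta)t^{j/p}$, where the $z_j$ are
rational functions with poles of order at most $d$.

(b) There is a constant $c$, depending only on $\cF$, such that for
$\ord f\ge c$ the equation $\dot z=\cF z+f$ has a solution with
$\ord z\ge\ord f-c$. If $\cF$ and $f$ are over $\K$, then $z$ can be chosen
over $\K$.
\end{lemma}
\proof The transformation with $\hat{\mathsf T}$ changes orders by a bounded
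amount. It leads to blocks $t\dot z=(qI+\mathsf C)z+t^{\delta+1}f$ with a
scalar $q\in t^{-1/p}\C[t^{-1/p}]$. If $q\ne0$, then division by $q$ raises the
order, and a Neumann series gives $z$ with polynomial $z_j$. If $q=0$, then
$z_j$ is obtained by inverting $(\delta+j/p)I-\mathsf C$. For $\delta=0$ this
is possible for all large $j$. For the last claim, discard the terms with
noninteger exponents. \eproof

\section{The KYP inequality with analytic coefficients}\label{S3}
In the lemmas of this section, \eqref{ode} is controllable and satisfies
\eqref{cyclo}. We first observe that the reduction of Goh \cite{Goh66} can be
carried out without introducing poles.

\begin{lemma}\label{lem:goh}
There is a controllable analytic system of the form \eqref{ode} with $F=0$ and
$\det M_{22}\not\equiv0$, possibly without states, whose storage matrices $X'$
correspond bijectively to those of the given system by $X=X_*+\Pi^TX'\Pi$. Here
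$X_*$ and $\Pi$ are analytic, and $\Pi$ has full row rank everywhere.
\end{lemma}
\proof Suppose that $\det M_{22}\equiv0$. After an analytic change of the
input, $M_{22}e_1=0$. By \eqref{kyp}, every storage matrix satisfies
$XHe_1=M_{12}e_1$ almost everywhere. If $He_1\equiv0$, then $M_{12}e_1\equiv0$
and we delete the input $v_1$.

Otherwise an analytic change of the state gives $He_1=\gamma e_1$ with a scalar
$\gamma\not\equiv0$. The meromorphic function $M_{12}e_1/\gamma$ equals
$X_re_1$ almost everywhere. So it is locally bounded, and hence analytic. Let
$X_*$ be an analytic symmetric matrix with this first column, and replace $M$
by $\cM(X_*)$ and $X$ by $X-X_*$. Now every storage matrix has $Xe_1=0$ almost
everywhere. This holds everywhere, because $X(t+)\le X(t)\le X(t-)$.

For $X=\diag(0,X')$, the row and column of $\cM(X)$ that belong to $v_1$
vanish. The remaining matrix is the KYP matrix of $X'$ for the system with
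states $x_2,\dots,x_n$ and inputs $x_1,v_2,v_3,\dots$. This system is
controllable, and Lemma~\ref{lem:storage}(a) gives the correspondence of the
storage matrices.

Each step lowers the total number of states and inputs, so the process stops. A
final transformation with a fundamental matrix gives $F=0$. \eproof

In the next four lemmas we assume this reduced form, with $n\ge1$ and $0\in\I$,
and we fix a storage matrix $X_0$. Then $M_{22}\ge0$, and $M_{22}>0$ for
$0<|t|\le\varepsilon$. Nonnegative analytic functions are squares of analytic
functions, so $M_{22}=\Xi^T\Xi$ with a square analytic $\Xi$. With the
meromorphic matrices $\Gamma=H\Xi^{-1}$ and $\Sigma=M_{12}\Xi^{-1}$, the Schur
complement of $M_{22}$ in $\cM(X)$ is
\begin{equation}\label{ric}
\Ric(X)=M_{11}-\dot X-L^*L,\qquad L=\Sigma^*-\Gamma^*X .
\end{equation}
We admit complex trajectories, and call a Hermitian matrix function or series
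$X$ with $\Ric(X)=0$ a \emph{Riccati solution}. For a Riccati solution on
$[t_1,t]$ we have $s=\frac d{dt}(x^*Xx)+|Lx+\Xi v|^2$, and hence
\begin{equation}\label{value}
x_1^*X(t)x_1=\min\Big\{x(t_1)^*X(t_1)x(t_1)+\int_{t_1}^ts\,d\tau\ \Big|\
x(t)=x_1\Big\}.
\end{equation}
The graph of $X$, i.e., the column space of $\mat{I\\X}$, is then invariant
under the Hamiltonian system
\begin{equation}\label{ham}
\dot\xi=\cF\xi,\qquad \xi=\mat{x\\\pi},\qquad
\cF=\mat{-\Gamma\Sigma^*&\Gamma\Gamma^*\\M_{11}-\Sigma\Sigma^*&\Sigma\Gamma^*}.
\end{equation}
This system may have an irregular singularity at $0$. We construct Riccati
solutions in fractional powers on each side of $0$, deduce that there is one in
integer powers, and then remove its pole.

\begin{lemma}\label{lem:one}
For some $p$ there is a Riccati solution $X_+$ over
$\C[[t^{1/p}]]\subset\PP_+$ with constant term $X_0(0+)$. There is also a
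Riccati solution over $\PP_-$.
\end{lemma}
\proof The second claim follows from the first by the time reversal
$X(t)\mapsto-X(-t)$.

Step 1: Let $\Psi$ be the fundamental matrix of \eqref{ham} from
Theorem~\ref{thm:HT}(b). Put $Y(t)=X_0(0+)+tZ$ with a constant Hermitian
$Z>M_{11}(0)$. Each maximal minor of $\hat{\mathsf T}^{-1}\mat{I\\Y}$ is a
nonzero polynomial in the entries of $Z$. Nonempty open sets of Hermitian
matrices are Zariski dense in $\C^{n\times n}$, so we can choose $Z$ such that
all these minors are nonzero series. For small $\varepsilon$ we have
$M_{11}\le Z$, and hence $X_0\le Y$, on $(0,\varepsilon)$.

Step 2: For $0<a<\varepsilon$ let $X^a$ be the Riccati solution with
$X^a(a)=Y(a)$. By \eqref{value} and $\dot X^a\le M_{11}$ we have
$X_0\le X^a\le Y$ for $t\ge a$, so $X^a$ exists on $[a,\varepsilon)$. For $a<b$
we have $X^a(b)\le X^b(b)$, and thus $X^a\le X^b$ on $[b,\varepsilon)$ by
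\eqref{value}. As $a\downarrow0$, the $X^a$ therefore converge to a Riccati
solution $X$ on $(0,\varepsilon)$ with $X_0\le X\le Y$. In particular,
$X(0+)=X_0(0+)$. For fixed $t$,
\begin{equation}\label{limit}
\Psi(a)^{-1}\gr Y(a)=\Psi(t)^{-1}\gr X^a(t)\longrightarrow
\Psi(t)^{-1}\gr X(t)\quad\mbox{as }a\downarrow0 .
\end{equation}

Step 3: Let $\nu(t)$ be the Pl\"ucker vector, i.e., the vector of maximal
minors, of $\Psi(t)^{-1}\mat{I\\Y(t)}$. The $n$th exterior power of
$e^{-\mathsf Q}t^{-\mathsf C}$ has the form
$t^{\mathsf N}\diag(t^{c_\alpha}e^{q_\alpha})$, where $\mathsf N$ is nilpotent
and commutes with the diagonal factor. Group the coordinates $\alpha$ according
to $q_\alpha$ and the class of $c_\alpha$ modulo $\frac1p\mathbb Z$. By Step~1,
the component of $\nu(t)$ in the $j$th group is
\[
t^{c_j}e^{q_j}t^{\mathsf N}\big(\mu_j+O(t^{1/p})\big)
=t^{c_j}e^{q_j}(\log t)^{k_j}\big(\nu_j+o(1)\big).
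\]
Here $c_j$ is a suitable member of its class, $\mu_j\ne0$, and $\nu_j$ is the
last nonzero vector $\mathsf N^k\mu_j/k!$, so that $\mathsf N\nu_j=0$.

By \eqref{limit}, $\nu(t)$ converges in projective space. A function
$t^ce^q(\log t)^k$ has a finite nonzero limit only if $c=0$, $q=0$ and $k=0$.
Hence the projective limit has a nonzero component in exactly one group $j$,
and it is spanned by $\nu_j$.

The Pl\"ucker vector of $\gr X(t)$ is thus proportional to
$(\bigwedge^n\Psi(t))\nu_j$. Since $\mathsf N\nu_j=0$, this is
$t^{-c_j}e^{-q_j}$ times a vector with a nonzero asymptotic expansion over
$\K_p$. As $X$ is bounded, the minor of the first $n$ rows has a nonzero
expansion. The entries of $X$ are, up to sign, quotients of minors by this one,
so $X$ has an expansion $X_+$ over $\C[[t^{1/p}]]$. By \eqref{ric} also
$\dot X$ has an expansion, and therefore $\Ric(X_+)=0$. \eproof

The next lemma uses both sides of $0$. It is a differential analogue of the
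fact that a polynomial over $\R((t))$ which is nonnegative for both orderings
is a sum of two squares, cf.\ \cite{Bec78}. The proof follows the usual Witt
decomposition of Hermitian forms.

\begin{lemma}\label{lem:laurent}
There is a Riccati solution over $\K$.
\end{lemma}
\proof Equip $\K^{2n}$ with $\nabla=\frac d{dt}-\cF$ and the Hermitian form
$h(\xi,\xi')=i(x^*\pi'-\pi^*x')$. Then
\begin{equation}\label{compat}
\tfrac d{dt}h(\xi,\xi')=h(\nabla\xi,\xi')+h(\xi,\nabla\xi').
\end{equation}
A submodule $\cU$ is \emph{isotropic} if $\cU\subset\cU^\perp$ and
\emph{Lagrangian} if $\cU=\cU^\perp$. Let $\cU$ be a maximal isotropic
submodule, and suppose that $\cV=\cU^\perp/\cU\ne0$.

Step 1: The module $\cV$ has no nonzero isotropic submodule. So $h$ is
nondegenerate on every submodule, and $\cV$ is an orthogonal sum of simple
modules. By Lemma~\ref{lem:one} there is a Lagrangian submodule $\cL$ of
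$\PP_\pm^{2n}$. The image of $\cL\cap(\cU^\perp\otimes\PP_\pm)$ is a Lagrangian
submodule of $\cV\otimes\PP_\pm$, for both signs.

Step 2: Let $\cE(q)=\K_pe$ be one of the summands. The form $h$ identifies its
conjugate with its dual $\cE(-q)$. By Theorem~\ref{thm:HT}(c), the conjugation
of $\K$ has an extension $\iota$ to $\K_p$ with $q+\iota q=k/p$,
$k\in\mathbb Z$. We have $\iota(t^{1/p})=\zeta t^{1/p}$ with $\zeta^p=1$. Then
$\tau=\zeta^{1/2}t^{1/p}$ satisfies $\iota\tau=\tau$ and $\tau^p=\pm t$.
Multiplying $e$ by a power of $\tau$, we achieve $k\in\{0,1\}$. Thus
$q=\varphi+k/(2p)$ with $\iota\varphi=-\varphi$.

The form $\tr_{\K_p/\K}(\tau^k\iota(a)b)$ is Hermitian, nondegenerate and
satisfies \eqref{compat}. Since endomorphisms are scalar,
\[
h(ae,be)=c\,\tr_{\K_p/\K}(\tau^k\iota(a)b),\qquad c\in\R\setminus\{0\}.
\]
Consider all summands that can be written as $\cE(q_j)$ with
$q_j-\varphi\in\mathbb Q$. They have the same $p$. They also have the same
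$\iota$, because $\varphi$ generates $\K_p$ and distinct Galois conjugates
never differ by a constant. So they are described in the same way by pairs
$(k_j,c_j)$. Two summands with equal $k_j$ have $c_j$ of equal sign, since
otherwise the graph of a suitable scalar map between them would be an isotropic
submodule.

Step 3: Let $\eta\in\{1,-1\}$, and let $\PP$ be the field of series in
fractional powers of $\eta\tau$, with the conjugation that fixes these powers.
Since $(\eta\tau)^p=\pm t$, this is $\PP_+$ or $\PP_-$. Over $\PP$, each
summand $\cE(q')$ splits into lines, one for each Galois conjugate of $q'$.
Lines belonging to $q'$ and $q''$ are isomorphic exactly when
$q'-q''\in\mathbb Q$. By \eqref{compat}, they are orthogonal unless
$\overline{q'}+q''\in\mathbb Q$.

Let $\cV_\varphi$ be the sum of the lines that belong to $\varphi+\mathbb Q$.
It contains one line from each $\cE(q_j)$, and it carries the form
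$\diag(c_j\tau^{k_j})$. As $\overline\varphi=-\varphi$, it is orthogonal to all
other lines. Every submodule of $\cV\otimes\PP$ is the sum of its isotypic
parts. Hence the Lagrangian submodule of Step~1 meets $\cV_\varphi$ in an
isotropic subspace of half the dimension. The signature of $\cV_\varphi$, for
the ordering in which $\eta\tau>0$, must then vanish:
\[
\sum_{k_j=0}\operatorname{sign}c_j+\eta\sum_{k_j=1}\operatorname{sign}c_j=0 .
\]
This holds for both values of $\eta$, so both sums are zero. This contradicts
Step~2. Thus $\cV=0$, and $\cU$ is Lagrangian.

Step 4: Let $\xi=(0,\pi)\in\cU$. From $h(\xi,\nabla\xi)=0$ we get
$\Gamma^*\pi=0$, and then $\nabla\xi=(0,\dot\pi)\in\cU$. So these vectors $\pi$
form a subspace of $\K^n$ that is closed under differentiation. Its reduced
echelon basis is constant and is annihilated by $H^T$. By controllability the
subspace is zero. Hence $\cU$ is the graph of a Hermitian matrix $X$, and the
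invariance of $\cU$ means that $\Ric(X)=0$. \eproof

To modify a Riccati solution $X$ we use the identity
\begin{equation}\label{pert}
\Ric(X+\Delta)=-\dot\Delta+L^*\Gamma^*\Delta+\Delta\Gamma L
-\Delta\Gamma\Gamma^*\Delta .
\end{equation}
A vector or matrix $\Lambda$ with $\dot\Lambda=L^*\Gamma^*\Lambda$ is called an
\emph{adjoint solution}. By controllability, $\Gamma^*\Lambda\ne0$ if
$\Lambda\ne0$. From \eqref{pert} we obtain the classical rule that
\begin{equation}\label{flip}
X-\Lambda\sigma^{-1}\Lambda^*,\qquad\mbox{where }\ \sigma=\sigma^*,\quad
\det\sigma\ne0,\quad\dot\sigma=-\Lambda^*\Gamma\Gamma^*\Lambda,
\end{equation}
is again a Riccati solution. The bounded solution $X_+$ supplies the adjoint
solutions that we need.

\begin{lemma}\label{lem:adjoint}
Let $X$ be a Riccati solution over $\K$. Then there is an adjoint solution
$\Lambda\in\K[\log t]^{n\times n}$ such that $\Gamma^*\Lambda+L$ has entries in
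$\OO[\log t]$. If $X$ is over $\OO$, then in addition $\Lambda-X(0)+X_+(0)$ has
entries in $t\OO[\log t]$.
\end{lemma}
\proof Let $\Delta=X-X_+$ and $L_+=\Sigma^*-\Gamma^*X_+$. Then
$\Gamma^*\Delta=L_+-L$ and $\dot\Delta=L_+^*L_+-L^*L$. We construct the column
$\Lambda b$ for a coordinate vector $b$. Put $f=L_+b$. From
$L_+^*L_+=M_{11}-\dot X_+$ we get $\ord L_+>-\frac12$, and so
$\ord f>-\frac12$.

Let $w_+=t^\delta f$, and solve $\dot x=\Gamma(w_+-L_+x)$ by
Lemma~\ref{lem:solve}(a). With $\lambda=\Delta x$ and $w=w_++(L-L_+)x$, a direct
calculation gives
\begin{equation}\label{allpass}
w=w_+-\Gamma^*\lambda,\qquad\dot\lambda=L_+^*w_+-L^*w,\qquad
\tfrac d{dt}(x^*\Delta x)=|w_+|^2-|w|^2 .
\end{equation}
The last identity holds for each $\delta\in\C$ outside the countable set of
poles.

Let $r$ be the order of $t^{-\delta}w$ as a series over $\C(\delta)$, and
suppose that $r<\ord f$. Choose $\delta=-r-\frac12+i\beta$ with $\beta\in\R$,
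avoiding the poles and the zeros of the leading coefficient of $w$. Then
$x^*\Delta x\in\PP_+$, and by \eqref{allpass} its derivative has order exactly
$-1$. This is impossible. Hence $r\ge\ord f>-\frac12$.

Now expand $\lambda$ and $w$ at $\delta=0$, using
$t^\delta=\sum_k(\delta\log t)^k/k!$, and let $\lambda'$ and $w'$ be the
coefficients of $\delta^0$. They are over $\PP_+[\log t]$, because the pole
orders are bounded. All exponents in $w'$ exceed $-\frac12$. Both
$(\lambda',w')$ and $(\Delta b,Lb)$ satisfy the first two equations in
\eqref{allpass} with $f$ in place of $w_+$. Therefore
$\lambda_0=\Delta b-\lambda'$ is an adjoint solution, and
$\Gamma^*\lambda_0+Lb=w'$. Since $L$ and $\Gamma$ are over $\K$, the terms of
$\lambda_0$ with integer exponents also form an adjoint solution. We take it as
$\Lambda b$.

If $X$ is over $\OO$, then so is $L$, by \eqref{ric}. Then
$t^{-\delta}\dot\lambda$ has order greater than $-1$. As $\delta$ is an
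indeterminate, $t^{-\delta}\lambda$ has positive order. Thus all exponents in
$\lambda'$ are positive, which gives the last claim. \eproof

\begin{lemma}\label{lem:local}
There is a real symmetric matrix polynomial $X$ with $X(0)=X_0(0+)$ that
satisfies \eqref{kyp} in a two-sided neighborhood of $0$.
\end{lemma}
\proof Step 1: Let $X$ be a Riccati solution over $\K$, and let $\lambda\ne0$
be an adjoint solution in $\K^n$ with $\Gamma^*\lambda$ over $\OO$. Applying
\eqref{flip} with $\Lambda=\lambda$ and
$\sigma=-\int_0^t|\Gamma^*\lambda|^2$ will be called an \emph{elementary step}.
We claim that every chain of elementary steps is finite.

The Pl\"ucker vector $\nu_X$ of $\mat{I\\X}$ satisfies
$\nabla\nu_X=\tr(\Gamma L)\nu_X$ in $\bigwedge^n\K^{2n}$. An elementary step
changes $\tr(\Gamma L)$ by $-\dot\sigma/\sigma$. If the $j$th step uses
$\sigma_j$ and produces $X_j$, then all vectors
$\sigma_1\cdots\sigma_j\nu_{X_j}$ therefore solve the same linear differential
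equation. Their first entries $\sigma_1\cdots\sigma_j$ have strictly increasing
orders, so the vectors are linearly independent over $\C$. This proves the
claim.

Step 2: Start with Lemma~\ref{lem:laurent} and apply elementary steps as long
as possible. Call the result $X$, and take $\Lambda$ from
Lemma~\ref{lem:adjoint}. If a column of $\Lambda$ contained $\log t$, then the
coefficient of its highest power would allow a further step. Hence $\Lambda$ is
over $\K$, and $\rho=\Gamma^*\Lambda+L$ is over $\OO$.

The matrix $Y=\Lambda-X$ satisfies $\dot Y=L^*\rho-M_{11}$. So for
$Z=\mat{X&Y\\Y^*&0}$, the matrix $\dot Z+\mat{L&-\rho}^*\mat{L&-\rho}$ is over
$\OO$. Order $\R((t))$ by the sign of the leading coefficient. Then $\dot Z$ is
bounded above by a constant. The same holds for the derivative of the polar
part of $Z$, which is an ordinary function for small $t>0$. Integration from
$t$ to a fixed positive time bounds this polar part below. Thus $Z\ge-cI$ for a
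real $c>0$.

Put $\Theta=4cI+\int_0^t(M_{11}-\rho^*\rho)$ and $\sigma=X+Y+Y^*+\Theta$. Then
$\Theta\ge3cI$, $\sigma\ge cI$, and $\dot\sigma=-(\rho-L)^*(\rho-L)$. Since
$\Lambda=\sigma-(Y+\Theta)^*$, rule \eqref{flip} gives the Riccati solution
\[
\tilde X=X-\Lambda\sigma^{-1}\Lambda^*
=\Theta-(Y+\Theta)^*\sigma^{-1}(Y+\Theta)\le\Theta .
\]
On the other hand, for every vector $b$ there is a vector $a$ with
\begin{align*}
b^*\tilde Xb&=a^*Xa+2\operatorname{Re}\,a^*Y(a+b)+(a+b)^*\Theta(a+b)\\
&\ge-c|a|^2+2c|a+b|^2\ \ge\ -2c|b|^2,
\end{align*}
namely $a=-\sigma^{-1}(Y+\Theta)b$. Hence $\tilde X$ is over $\OO$.

Step 3: Starting from $\tilde X$, apply only elementary steps with
$\lambda\in t\OO^n$. As $L$ is over $\OO$, such a $\lambda$ satisfies
$\ord\lambda\ge\ord(\Gamma^*\lambda)+1$, while
$\ord\sigma=2\ord(\Gamma^*\lambda)+1$. So these steps keep the solution over
$\OO$. Let $X$ be a solution at which they stop.

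As before, the matrix $\Lambda$ from Lemma~\ref{lem:adjoint} contains no
logarithm. So $\Lambda$ and $\Gamma^*\Lambda$ are over $\OO$, and
$\Lambda(0)=\Delta_0:=X(0)-X_0(0+)$. Let the columns of $V$ be an orthonormal
basis of the range of $\Delta_0$. Apply \eqref{flip} to $\Lambda V$, with
$\sigma(0)=V^*\Delta_0V$. The result is a Riccati solution over $\OO$ with
constant term $X(0)-\Delta_0=X_0(0+)$. We again call it $X$.

Step 4: The series $X$ may diverge. By Lemma~\ref{lem:solve}(b), for large
integers $k$ the equation
$-\dot\Delta+L^*\Gamma^*\Delta+\Delta\Gamma L=t^{2k}I$ has a solution over $\K$
with $\ord\Delta\ge2k-c'$, where $c'$ does not depend on $k$. Its Hermitian
part is also a solution. For large $k$, \eqref{pert} then gives
$\Ric(X+\Delta)=t^{2k}(I+O(t))$. This remains true if $X+\Delta$ is truncated
at a sufficiently high order. The resulting polynomial satisfies \eqref{kyp}
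for small $t\ne0$, and by continuity at $t=0$. Since $\cM$ is affine with real
coefficients, its real part satisfies \eqref{kyp} as well. \eproof

We can now prove the KYP lemma. It makes no assumption on the ranks of $H$ or
$M_{22}$.

\begin{theorem}\label{thm:kyp}
Consider a controllable system \eqref{ode} with real analytic $F,H,M$. Then
\eqref{kyp} has a locally absolutely continuous symmetric solution on $\I$ if
and only if \eqref{cyclo} holds. In this case:

(a) The required supply $X_r$ is such a solution, and it is analytic outside a
discrete set.

(b) For every $t_0\in\I$ there is a real analytic solution $X$ on a
neighborhood of $t_0$ with $X(t_0)=X_r(t_0)$.
\end{theorem}
\proof Necessity is clear. Assume \eqref{cyclo}. The correspondence in
Lemma~\ref{lem:goh} preserves the largest storage matrix, which is $X_r$. So we
may assume the reduced form. If no state is left, there is nothing to prove.

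Consider an open interval on which $M_{22}>0$, and a point $t_1$ in it. By
dynamic programming and \eqref{value}, $X_r$ agrees to the right of $t_1$ with
the Riccati solution starting at $X_r(t_1)$. This solution cannot blow up
inside the interval, because $X_r$ is locally bounded. Hence $X_r$ is analytic
outside the zeros of $\det M_{22}$.

Let $t_0\in\I$. After a shift and a reversal of time, Lemma~\ref{lem:local}
gives an analytic solution $X$ near $t_0$ with $X(t_0)=X_r(t_0-)$. The function
that equals $X_r$ for $t<t_0$ and $X$ on $[t_0,t_0+\varepsilon)$ is a storage
matrix. By Lemma~\ref{lem:storage}(b) it is bounded above by $X_r$. Hence
$X_r(t_0-)\le X_r(t_0+)$. Since also $X_r(t_0+)\le X_r(t_0)\le X_r(t_0-)$, the
function $X_r$ is continuous, and (b) follows. Finally, a continuous function
of locally bounded variation that is analytic outside a discrete set is locally
absolutely continuous. \eproof

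\begin{remark}{\rm
Apply Theorem~\ref{thm:kyp}(b) to a chain of integrators, and factor the
analytic matrix $\cM(X)\ge0$. It follows that a formally self-adjoint ordinary
differential operator with real analytic matrix coefficients that is
nonnegative on test functions is locally of the form $\mathcal P^*\mathcal P$.
Here $\mathcal P$ is a rectangular differential operator with analytic
coefficients. This includes neighborhoods of singular points.}
\end{remark}

\section{Solution of Problem 1.}\label{S4}
Let $\mat{E&-B}$ have full row rank on $\I$. It has an analytic right inverse
$\Omega$ and an analytic basis $\Upsilon$ of its kernel. The formula
\begin{equation}\label{coord}
\mat{z\\u}=\Omega(Ax+r)+\Upsilon v
\end{equation}
defines an analytic change of variables between $(x,z,u)$ and $(x,v,r)$, in
which $r=Ez-Ax-Bu$. Setting $z=\dot x$ and $r=0$ turns \eqref{sys}, with the
supply rate $s=2y^Tu$, into a system \eqref{ode}. Its KYP inequality
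\eqref{kyp} says that
\begin{equation}\label{Phi}
\Phi(x,z,u):=2u^T(Cx+Du)-x^T\dot Xx-2x^TXz\ge0\quad\mbox{whenever }r=0 .
\end{equation}
If \eqref{sys} is completely controllable and has nonnegative supply, then
Theorem~\ref{thm:kyp} applies, and $X_r\ge0$. Two further lemmas are needed.
The first one constructs $Q$.

\begin{lemma}\label{lem:Q}
Let $\rank\mat{E&B}=n$ and $D+D^T\ge0$, and let $X$ be a locally absolutely
continuous solution of \eqref{Phi}. Then there is $Q\in L^2_{\rm loc}$
satisfying \eqref{W} that is analytic wherever $X$ is analytic.
\end{lemma}
\proof Write the quadratic form $\Phi$ in blocks with respect to $(x,v,r)$. Its
restriction to $r=0$ is semidefinite by \eqref{Phi}. Its restriction to $x=0$
is $u^T(D+D^T)u\ge0$. Adding $2x^TQ^Tr$ changes only the block $\Phi_{xr}$ and
its transpose. Using the Moore--Penrose inverse, choose
\[
Q^T=\Phi_{xv}\Phi_{vv}^+\Phi_{vr}-\Phi_{xr}.
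\]
This is the standard semidefinite completion: the generalized Schur complement
of $\Phi_{vv}$ becomes block diagonal, and so $\Phi+2x^TQ^Tr\ge0$. In the
variables $(x,z,u)$ this form has no term quadratic in $z$. Hence its term
$2x^T(Q^TE-X)z$ vanishes. What remains is the form of the matrix in \eqref{W}.

Semidefiniteness gives $\|Q^T+\Phi_{xr}\|^2\le\|\Phi_{xx}\|\,\|\Phi_{rr}\|$.
Here $\Phi_{xx}$ is locally integrable and the other blocks of $\Phi$ are
locally bounded, so $Q\in L^2_{\rm loc}$. The block $\Phi_{vv}$ is analytic, so
$\Phi_{vv}^+$ agrees with a meromorphic function outside a discrete set. Where
$X$ is analytic, $Q$ is therefore meromorphic and locally bounded. We replace
it there by its analytic extension. \eproof

The second lemma shows that the local solutions are semidefinite, also where
$E$ loses rank.

\begin{lemma}\label{lem:pos}
Let \eqref{sys} be completely controllable and completely observable, with
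nonnegative supply. Let $X$ be an absolutely continuous solution of
\eqref{Phi} near $t_0$.

(a) If $X\ge0$ near $t_0$, then $\ker X(t_0)\subset\ker E(t_0)$.

(b) If $X$ is analytic and $X(t_0)=X_r(t_0)$, then $X\ge0$ near $t_0$.
\end{lemma}
\proof Let $t_0=0$, and choose $\varepsilon$ such that $E$ has constant rank
for $0<|t|\le\varepsilon$. In \eqref{Phi} any vector of $\ker E$ can be added
to $z$. So every continuous solution vanishes on $\ker E(t)$ for these $t$.

Using the analytic SVD, we may assume that $E=\diag(E_1,0)$, with $E_1$
nonsingular for $0<|t|\le\varepsilon$. For these $t$, and with the
corresponding partitioning, the matrix $\mat{A_{22}&B_2\\C_2&I+D}$ is
nonsingular. Indeed, let $(x_2,u)$ be in its kernel, and put $x=(0,x_2)$. Then
$y=-u$, and $r=0$ for some $z$. A local analytic solution of \eqref{Phi} has
the form $\diag(X_1,0)$, so \eqref{Phi} gives $-2|u|^2\ge0$. Thus $u=0$,
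$Cx=0$ and $Ex=0$, and hence $x=0$.

On each of the intervals $(-\varepsilon,0)$ and $(0,\varepsilon)$, the feedback
$u=-y$ therefore leads to a regular analytic differential equation for $x_1$.
We call its solutions \emph{free motions}. At any one time, $Ex$ can be
prescribed arbitrarily in the range of $E$. Along a free motion,
\begin{equation}\label{decay}
\tfrac d{dt}(x^TXx)\le-2|u|^2,\qquad\tfrac d{dt}(x^TX_rx)\le-2|u|^2 .
\end{equation}
Put $e=Ex$. A left inverse of $\mat{E\\C}$ gives matrices $N_1,N_2$, analytic
also at $0$, such that
\begin{equation}\label{obs}
x=N_1e+N_2u,\qquad\dot e=(A+\dot E)x+Bu .
\end{equation}
If $u$ is square integrable up to $0$, then by Gronwall's inequality so is $x$.
In that case there is a sequence $t_k\to0$ with
\begin{equation}\label{seq}
|t_k|\,|x(t_k)|^2\to0 .
\end{equation}

(a) Let $X(0)x_0=0$. For $a\downarrow0$ consider the free motions with
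$e(a)=E(a)x_0$. By \eqref{decay},
$2\int_a^\varepsilon|u|^2dt\le x_0^TX(a)x_0\to0$. By \eqref{obs}, the functions
$e$ converge uniformly to the solution of $\dot e=(A+\dot E)N_1e$,
$e(0)=E(0)x_0$. The limit $x=N_1e$ satisfies $Ex=e$, $E\dot x=Ax$ and $Cx=0$.
Observability gives $x=0$, and so $E(0)x_0=0$.

(b) On $(-\varepsilon,0)$ every free motion has $u\in L^2$, by \eqref{decay}
and $X_r\ge0$. Since $X(0)\ge0$, we have $X(t)\ge-c|t|I$. Then \eqref{seq}
gives $\liminf(x^TXx)(t_k)\ge0$. As $x^TXx$ is nonincreasing, it is nonnegative
on $(-\varepsilon,0)$. Hence $X\ge0$ there.

Suppose that $X(t)\not\ge0$ for arbitrarily small $t>0$. In the unit sphere of
the finite-dimensional space of free motions on $(0,\varepsilon)$, consider the
sets $\{x\mid(x^TXx)(t)\le0\}$. They are compact, decrease as $t\downarrow0$,
and are nonempty. So there is a nonzero free motion with $x^TXx\le0$ on
$(0,\varepsilon)$. By \eqref{decay} it has $u\in L^2$, and \eqref{seq} holds.

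By \eqref{kyp}, $\dot X_r$ is locally bounded above. Hence
$X_r(t)\le X(t)+ctI$ for small $t>0$, and $(x^TX_rx)(t_k)\to0$. Now
\eqref{decay} and $X_r\ge0$ give $u=y=0$. This contradicts observability.
\eproof

The answer to Problem~1 is the following.

\begin{theorem}\label{thm:main}
Consider a system \eqref{sys} with real analytic coefficients that is
completely controllable, completely observable, and has nonnegative supply.
Then the following are equivalent.
\begin{enumerate}
\item[\rm(i)] $D+D^T\ge0$ on $\I$.
\item[\rm(ii)] The system is pH on $\I$.
\item[\rm(iii)] Every point of $\I$ has a neighborhood on which the system is
analytically pH.
\end{enumerate}
In {\rm(ii)} one can take $X=X_r$, with analytic pH coefficients and
nonsingular $Q$ outside a discrete set. In {\rm(iii)} one can take $Q$
nonsingular throughout the neighborhood.
\end{theorem}
\proof By Definition~\ref{def:ph}, both (ii) and (iii) imply (i). Assume (i).
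For (ii) take $X=X_r$, and for (iii) take $X$ from Theorem~\ref{thm:kyp}(b). In
both cases $X\ge0$, in the second by Lemma~\ref{lem:pos}(b). Let $Q$ be given
by Lemma~\ref{lem:Q}.

Suppose that $Qx_0=0$ at a time at which $X$ is analytic. Then
$Xx_0=E^TQx_0=0$, and $Ex_0=0$ by Lemma~\ref{lem:pos}(a). The nonnegative
function $x_0^TXx_0$ has a zero at this time, so $x_0^T\dot Xx_0=0$. Hence the
semidefinite form in \eqref{W} vanishes at $(x_0,0)$, which gives $Cx_0=0$.
Complete observability yields $x_0=0$. Thus $Q$ is nonsingular wherever $X$ is
analytic.

At these times we set $K=0$ and
\begin{align*}
R&=-\tfrac12Q^{-T}(\dot X+A^TQ+Q^TA)Q^{-1},&J&=AQ^{-1}+R,\\
G&=\tfrac12(Q^{-T}C^T+B),&P&=\tfrac12(Q^{-T}C^T-B).
\end{align*}
By \eqref{W}, all conditions of Definition~\ref{def:ph} hold. \eproof

\begin{corollary}
A controllable and observable analytic system \eqref{sys} with $E=I$ has
nonnegative supply if and only if it is pH with a locally absolutely continuous
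$Q=Q^T>0$. The other coefficients can then be chosen locally integrable, with
$J=-J^T$.
\end{corollary}
\proof Taking $x=0$ in \eqref{Phi} gives $D+D^T\ge0$, so
Theorem~\ref{thm:main} applies. We have $Q=X_r>0$ by Lemma~\ref{lem:pos}(a).
Replace $K=0$ by $K=\frac12Q^{-1}\dot Q$, and $J$ by $J+KQ^{-1}$. \eproof

Analyticity cannot be replaced by smoothness, as the following example shows.

\begin{example}\label{ex:smooth}{\rm
Let $b(t)=e^{-1/t^2}$ with $b(0)=0$, and let $\chi=2$ for $t<0$ and $\chi=1$
for $t\ge0$. The system $\dot x=bu$, $y=\chi bx$ has $C^\infty$ coefficients
and is completely controllable and completely observable. Since
$2yu=\chi\frac d{dt}x^2$ and $\chi$ is positive and nonincreasing, it has
nonnegative supply. But \eqref{W} forces $X=Q=\chi$ almost everywhere. So the
system is not pH on any neighborhood of $0$, although $D+D^T=0$.}
\end{example}

The next example shows that the local analytic representations cannot always be
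joined to a continuous global one.

\begin{example}\label{ex:jump}{\rm
On $\I=\R$ consider
\[
E=\sin^2t,\quad A=-1-\sin t\cos t,\quad B=1,\quad C=4-\kappa\sin^2t,\quad
D=\tfrac12 .
\]
The system is completely controllable and completely observable. Where $E\ne0$,
\eqref{W} reads $E\dot Q\le2Q-(C-Q)^2$. The constant $Q=5$ gives an analytic
representation near $t=0$.

On $(0,\pi)$ use the variable $\theta=-\cot t\in\R$, denote $d/d\theta$ by a
prime, and put $f=Q-C-1$. The inequality becomes
\[
f'+f^2\le V:=9-2\kappa\sin^2t\,(1-\sin t\cos t).
\]
The bottom of the spectrum of $-d^2/d\theta^2+V$ in $L^2(\R)$ is continuous in
$\kappa$. It equals $9$ for $\kappa=0$ and is negative for large $\kappa$.
Choose $\kappa$ such that it is $0$. Since $V\to9$ as $|\theta|\to\infty$, it
is then an eigenvalue with a positive eigenfunction $\psi$, and
$\psi'/\psi\to\pm3$ as $\theta\to\mp\infty$.

The function $f=\psi'/\psi$ solves the inequality. It is the only bounded
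solution, because for any bounded solution an integration by parts gives
\[
0=\int_\R(\psi'^2+V\psi^2)\,d\theta\ge\int_\R(\psi'-f\psi)^2\,d\theta .
\]
The corresponding $Q$ has $Q(0+)=8$ and $Q(\pi-)=2$. It is positive, since
$Q'\le2Q$ and $Q>0$ for large $\theta$. Its $\pi$-periodic extension gives a
Lipschitz function $X=EQ\ge0$ satisfying \eqref{W}. So the system has
nonnegative supply and is pH on $\R$. By uniqueness and periodicity, every
locally bounded $Q$ that works on all of $\R$ jumps from $2$ to $8$ at $t=0$.}
\end{example}

\section{Port-Hamiltonian realizations of systems with $D+D^T\not\ge0$}
\label{S5}
As in \cite{CM24}, we add algebraic equations to the output. If $E^TW=0$, then
$W^T(Ax+Bu)=0$ along all trajectories. Hence the system with coefficients
\begin{equation}\label{real}
(E,\ A,\ B,\ C-W^TA,\ D-W^TB)
\end{equation}
has the same trajectories $(x,u,y)$ as \eqref{sys}. Although the dimension of
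$\ker E^T$ may jump, a single analytic $W$ works on all of $\I$.

\begin{theorem}\label{thm:real}
Consider a system \eqref{sys} with real analytic coefficients that is
completely controllable, completely observable, and has nonnegative supply.
Then there is an analytic $W:\I\to\R^{n\times m}$ with $E^TW=0$ such that
\eqref{real} is pH on $\I$ and analytically pH near every point of $\I$.
\end{theorem}
\proof Step 1: Let the columns of $T$ be the left singular vectors in an
analytic SVD of $E$ that belong to the identically vanishing singular values.
Then $T^TE=0$, and $B_0=T^TB$ has full row rank on $\I$. So $B_0^+$ and the
projector $\Pi=I-B_0^+B_0$ are analytic.

Outside a discrete set, $B_0u=0$ implies that $Bu$ is in the range of $E$.
Taking $x=0$ in \eqref{Phi} therefore gives $\Pi(D+D^T)\Pi\ge0$, which by
continuity holds on all of $\I$. With
\[
W_0=\tfrac12T(B_0^+)^T(D+D^T)(I+\Pi),\qquad W=W_0-TT^TB,
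\]
we obtain $D+D^T-B^TW_0-W_0^TB=\Pi(D+D^T)\Pi\ge0$.

Step 2: Let $X\ge0$ be $X_r$ or one of the local analytic solutions in the
proof of Theorem~\ref{thm:main}. Passing to \eqref{real} does not change
\eqref{Phi}. So Lemma~\ref{lem:Q} applies to \eqref{real} with $W_0$ in place
of $W$, and it gives a matrix $Q_0$. Put $Q=Q_0-TT^TA$. Then $Q^TE=X$, and the
form in \eqref{W} for the system \eqref{real} satisfies
\begin{equation}\label{slack}
2u^T(Cx+Du)-x^T\dot Xx-2(Qx+Wu)^T(Ax+Bu)\ge2|T^T(Ax+Bu)|^2 .
\end{equation}

Step 3: Suppose that $Qx_0=0$ at a time at which $X$ is analytic. As in the
proof of Theorem~\ref{thm:main}, with Lemma~\ref{lem:pos} applied to the
original system, $Ex_0=0$ and the left side of \eqref{slack} vanishes at
$(x_0,0)$. This gives $(C-W^TA)x_0=0$ and $T^TAx_0=0$. The columns of $W$ lie
in the range of $T$, so $Cx_0=0$, and hence $x_0=0$. Thus $Q$ is nonsingular,
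and the formulas in the proof of Theorem~\ref{thm:main} yield the pH
coefficients. \eproof

We illustrate the construction with a system that has a singular point.

\begin{example}{\rm
Let $E=\diag(t^2,0)$, $A=-\diag(1+t,1)$, $B=C=I_2$ and $D=\diag(0,-1)$. The
system is completely controllable and completely observable. It has nonnegative
supply, because $2y^Tu=\frac d{dt}(t^2x_1^2)+2x_1^2$, but it is not pH. Here
$T=e_2$, $\Pi=\diag(1,0)$ and $W=\diag(0,-2)$. The modified coefficients are
$C-W^TA=\diag(1,-1)$ and $D-W^TB=\diag(0,1)$, and \eqref{real} is pH with
$Q=I_2$.}
\end{example}

\section{Concluding Remarks}\label{S6}
For completely controllable and completely observable descriptor systems with
real analytic coefficients and nonnegative supply, the feedthrough has been
shown to be the only obstruction to a port-Hamiltonian representation. This
obstruction can always be removed by adding algebraic equations to the output.
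Both results rest on a KYP lemma for controllable analytic systems that needs
no constant rank conditions. Systems that are not completely controllable or
not completely observable remain open. So does the numerical computation of the
local representations, since our construction uses formal series and exact rank
decisions.

\end{document}
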